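# CONVERGENCE OF A FEEDBACK NETWORK BY SMALLEST INTERVALS

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of Atiya's theorem on feedback networks. The theorem states that if the neuron function $f$ is bounded and differentiable, and the sum of the squared weights is less than $1/\max(f')^2$, then for each fixed input the network goes to a unique equilibrium. We enclose the limiting outputs of each neuron in a smallest interval, and show that these intervals have length zero. Existence, uniqueness and convergence follow together, with no fixed point theorem and no Lyapunov function.

## Introduction

A network with feedback connections computes a function of its input only if it settles, and only if the place where it settles does not depend on the initial state. Atiya [1] showed that the continuous Hopfield model [2] has both properties when the weights, symmetric or not, have a small enough sum of squares. His learning algorithm rests on this theorem. Related and more general conditions were obtained afterwards [3]-[5]. Our concern here is the simplicity of the proof.

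The proofs known to us proceed in separate stages. Atiya differentiates the squared distance between two solutions, and then compares a solution with its own time shifts. (That step needs an addition, because $u(t+T)-u(t)\to0$ for all $T$ does not imply convergence, as $\sin\log(1+t)$ shows. One sums his exponential estimate over successive shifts, and checks that the limit is an equilibrium.) The shortest standard proof first obtains the equilibrium from the contraction mapping theorem, and then shows that the distance to it is a Lyapunov function; see [4] for the contraction approach. One can also take the speed of the state as a Lyapunov function, integrate it to obtain a limit, and prove uniqueness afterwards. Both functions are familiar in contraction theory [6],[7].

The proof below makes one estimate, on a single neuron, and reads all the conclusions from it. It draws on two older ideas. Bounding upper limits neuron by neuron, or trapping the state in nested products of intervals, is a known technique for networks with delays [8],[9]. In those works the bounds are iterated around an equilibrium which is already available. Obtaining a fixed point as the center of the smallest ball that attracts an orbit is Edelstein's method of the asymptotic center [10]. We combine the two by taking the smallest interval for each output, over all the solutions at once. The equilibrium is then not needed in advance, and nothing has to be iterated. We have not seen the theorem proved in this way.

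## The Feedback Network

The network has $n$ neurons, a weight matrix $\mathbf W=(w_{ij})$, an input weight matrix $\mathbf V$, and a fixed input $\mathbf x$. Its state $\mathbf u$ and output $\mathbf y$ obey

$$\tau\frac{d\mathbf u}{dt}=\mathbf W\mathbf y-\mathbf u+\mathbf V\mathbf x,\qquad y_i=f(u_i),\qquad (1)$$

where $\tau>0$. As in [1], $f$ is bounded and differentiable, and $L=\sup|f'|$ is finite. Neither symmetry of $\mathbf W$ nor monotonicity of $f$ is assumed. Whatever the weights, the right side of (1) is Lipschitz in $\mathbf u$, so every initial state gives a solution for all $t\ge0$. All limits are taken as $t\to\infty$.

*Theorem* (Atiya [1]): If

$$L^2\sum_i\sum_j w_{ij}^2<1,$$

then (1) has exactly one equilibrium, and every solution tends to it.

*Proof*: Since $f$ is bounded, there is for each $i$ a smallest closed interval $[c_i-r_i,\,c_i+r_i]$ containing $\liminf y_i$ and $\limsup y_i$ for all the solutions of (1). Put

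$$\mathbf p=\mathbf W\mathbf c+\mathbf V\mathbf x,\qquad s_i=\sum_j|w_{ij}|\,r_j .$$

Along any solution, $z=u_i-p_i$ satisfies $\tau z'+z=\sum_j w_{ij}(y_j-c_j)$. For any $m>s_i$ we therefore have $|\tau z'+z|<m$ from some time on. The two functions $e^{t/\tau}(\pm z-m)$ then have negative derivatives, so they stay below a constant $C$, and $|z|\le m+Ce^{-t/\tau}$. Hence

$$\limsup|u_i-p_i|\le s_i .\qquad (2)$$

By the mean value theorem, $\limsup|y_i-f(p_i)|\le Ls_i$ for every solution. Thus the interval with center $f(p_i)$ and radius $Ls_i$ contains the smallest one, that is,

$$r_i+|c_i-f(p_i)|\le Ls_i .\qquad (3)$$

From (3) and Schwarz's Inequality,

$$\sum_i r_i^2\le L^2\sum_i s_i^2\le\Big(L^2\sum_i\sum_j w_{ij}^2\Big)\sum_j r_j^2 .\qquad (4)$$

By the hypothesis, all the $r_i$ vanish, and so do the $s_i$. Now (3) says that $c_i=f(p_i)$, so $\mathbf p=\mathbf W\mathbf c+\mathbf V\mathbf x$ is an equilibrium, and (2) says that every solution tends to $\mathbf p$. Any equilibrium is a constant solution, and therefore equals $\mathbf p$. ∎

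The tools used are an integrating factor, the mean value theorem and Schwarz's Inequality, each once. The standard proof uses these three as well. In addition it constructs a fixed point, by an iteration, a geometric series and a Cauchy sequence or by a compactness argument, and it derives a differential inequality for a Lyapunov function. Both additions are replaced here by the choice of the intervals, whose endpoints are simply an infimum and a supremum.

Note that the proof uses the boundedness of $f$, which is an assumption of [1]. The Lyapunov proofs can do without it, and they also give a rate of convergence. Neither of these by-products is part of the theorem of [1].

## The General Network

Atiya also considers networks made of several groups of neurons, with arbitrary connections inside each group and no loops between the groups. Convergence of such cascades is studied in [3]. Our proof covers them directly, because (2) and (3) were obtained without any condition on the weights.

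*Corollary*: Let the neurons of (1) be divided into groups with no loops between the groups. If the weight matrix inside each group satisfies the condition of the Theorem, then the whole network has exactly one equilibrium, and every solution tends to it. The weights between the groups may have any size.

*Proof*: Order the groups so that each receives connections only from itself, from earlier groups and from the input. Suppose that $r_j=0$ in all the groups before a given one. For a neuron $i$ of the given group, $s_i$ then involves only the $r_j$ of that group. So (4) holds with all the sums restricted to the group, and its $r_i$ vanish. By induction all the $r_i$ vanish, and (2) and (3) finish the proof as before. ∎

## Example

For the sigmoid $f(u)=1/(1+e^{-u})$ we have $L=1/4$, and the Theorem asks for $\sum_{ij}w_{ij}^2<16$. The same intervals also settle the case $\sum_{ij}w_{ij}^2=16$ (for borderline results of this type, see [9] and its references).

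By (2), the $i$th interval lies in $[f(p_i-s_i),\,f(p_i+s_i)]$. Since $f'<1/4$ except at the origin, $r_i<s_i/4$ whenever $s_i>0$. If some $r_i$ were positive, then $s_i$ would be positive by (3), and the first inequality in (4) would be strict. This would give $\sum_i r_i^2<\sum_i r_i^2$. Hence all the $r_i$ vanish, and the conclusion of the Theorem holds.

The constant 16 cannot be raised. For one neuron with weight $w>4$ and weighted input $-w/2$, the right side of (1) is $w(f(u)-\tfrac12)-u$. This function is odd, has positive slope at zero, and is negative for large $u$. It therefore has at least three zeros.

## Conclusion

A short proof of Atiya's theorem has been given under its original assumptions. The limiting range of each output is bounded in terms of the limiting ranges of the outputs that feed it, and the condition on the weights forces all these ranges to be single points. These points are the outputs at the unique equilibrium. The same inequalities cover loop-free arrangements of groups which each satisfy the condition, as well as the borderline case for the sigmoid.
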